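# How Many Samples per Subject Reveal a Common Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies often model each subject's measurements as a common random vector plus noise whose distribution is specific to that subject. Existing nonparametric algorithms for this model treat each subject's distribution as known. We ask what can be learned from $m$ subjects with a fixed number $n$ of samples each. For bounded data, we determine the minimax rates up to constants for every $n\ge2$ and every dimension. The rate for the common covariance is $(\log\log m)^3/(\log m)^2$, regardless of $n$. The rate for the common distribution has a phase transition. If, in each direction, a fraction of order at least $\epsilon^a$ of the subjects have noise level below $\epsilon$, then the Wasserstein rate is $(\log m)^{-2/3}$ as long as $\lfloor 3n/2\rfloor\le3a$, and $(\log\log m/\log m)^{1-a/\lfloor3n/2\rfloor}$ afterwards. If the noise may have Gaussian tails, no finite $n$ identifies even the covariance.

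## 1. Introduction

A group study can grow by recruiting more subjects or by measuring each subject longer. Zhitnikov et al. (2018) studied the first option in a nonparametric additive model. Their main assumption is *diversity*: in every direction, some subjects have arbitrarily weak noise. They proposed a consistent estimator of the common covariance, and a density estimator whose phase is justified for symmetric noise.

Both methods take the individual covariances or densities as input, and this matters. Suppose each subject supplies only $n$ samples. As the group grows, some subject's samples will nearly coincide. The covariance estimator, which minimizes over subjects, therefore tends to zero when given sample covariances. With $n=1$ no method can succeed. The law $\frac12\delta_0+\frac14(\delta_{-1}+\delta_1)$ can be entirely common, or entirely due to $\pm1$ noise in half of the subjects.

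The closest results on small $n$ come from deconvolution with unknown noise. Kotlarski (1967) and Capitao-Miniconi et al. (2024) treat repeated measurements, where in our language each subject differs only by a shift. Gassiat et al. (2022) show that a light-tailed vector with two suitably dependent blocks can be separated from a vector with independent blocks. They also study logarithmic rates for the density of the former. Their theorem implies that two samples identify our common component under light-tailed noise (Section 6). It does not give the attainable accuracy for this component, or say what further samples contribute.

In this paper we answer both questions, with matching upper and lower bounds.

| Target | Condition ($n\ge2$) | Minimax rate |
|---|---|---|
| Covariance | none | $(\log\log m)^3/(\log m)^2$ |
| Distribution | symmetric noise | $(\log\log m)^{3/2}/\log m$ |
| Distribution | $\lfloor3n/2\rfloor\le3a$ | $(\log m)^{-2/3}$ |
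| Distribution | $\lfloor3n/2\rfloor>3a$ | $(\log\log m/\log m)^{1-a/\lfloor3n/2\rfloor}$ |

For example, the noise covariances in the two-dimensional simulation of Zhitnikov et al. (2018) have $a=3$. For this exponent, six samples per subject give the same rate as two, and the seventh improves it.

Our two-sample algorithm borrows the idea of finding a common factor through a subspace from blind channel identification (Moulines et al., 1995). Fourier inversion of a Taylor polynomial was used by Meister (2007) and Gassiat et al. (2022). The lower bounds use the standard devices of moment matching and two-point testing.

## 2. Problem formulation

A *model* is a pair $(\mu,\Pi)$. Here $\mu$ is the law of the common component on $\mathbb R^d$, and $\Pi$ is a distribution over zero-mean noise laws. Independently for $j=1,\dots,m$, we draw $\nu_j\sim\Pi$ and observe
$$x_{jl}=u_{jl}+v_{jl},\qquad l=1,\dots,n,$$
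where, given $\nu_j$, all $u_{jl}\sim\mu$ and $v_{jl}\sim\nu_j$ are independent. The data of one subject thus have law
$$P=\mu^{\otimes n}*\int\nu^{\otimes n}\,d\Pi(\nu).$$

Fix $a>0$ and $0<b\le1$. Let $\mathcal C$ be the class of models in which $\mu$ and all noise laws are supported in the unit ball, and
$$\Pi\big(q^T\Sigma_\nu q\le\epsilon^2\big)\ge b\epsilon^a\qquad(\|q\|=1,\ 0<\epsilon\le1).\tag{1}$$
This quantifies condition (17) of Zhitnikov et al. (2018). No smoothness is assumed. The minimax risks are
$$\mathcal R_\Sigma=\inf_{\hat\Sigma}\sup_{\mathcal C}\mathbb E\|\hat\Sigma-\Sigma_\mu\|,\qquad \mathcal R_W=\inf_{\hat\mu}\sup_{\mathcal C}\mathbb E\,W_1(\hat\mu,\mu),$$
where $W_1$ is the Wasserstein distance. We write $\mathcal R_W^{\rm sym}$ for the second risk over the models in $\mathcal C$ whose noise laws are all symmetric.

Throughout, $n\ge2$ is fixed and $m$ is large. Positive constants $c,C$ depend only on $n,d,a,b$ and may change between occurrences. Set
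$$D=\gamma\log m,\qquad S=D/\log D,\qquad \alpha=\lfloor3n/2\rfloor,$$
with $\gamma>0$ a small constant. A quantity is *negligible* if it is at most $e^{CD}m^{-c}$, with $c,C$ independent of $\gamma$. We fix $\gamma$ so small that negligible quantities are much smaller than the finitely many bounds $e^{-CD}$ with which we compare them, including $e^{-D}$.

We compare laws on $\mathbb R^{nd}$ through their moments, using the multi-index sum
$$\|P-\tilde P\|_D=\sum_{\mathbf k}\frac{(2D)^{|\mathbf k|}}{\mathbf k!}\Big|\int x^{\mathbf k}\,d(P-\tilde P)\Big|.$$
The empirical law $\hat P$ satisfies $\mathbb E\|\hat P-P\|_D\le m^{-1/2}e^{4ndD}$. Hence, with probability at least $1-m^{-1/8}$,
$$\|\hat P-P\|_D\le m^{-1/4}.\tag{2}$$
Since our estimators have bounded loss, it suffices to analyze them on this event.

For a fixed unit vector $q$, let $\varphi$ and $\varphi_\nu$ be the characteristic functions of $q^Tu$ and $q^Tv$, extended to $\mathbb C$. Put
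$$K(z_1,\dots,z_n)=\int\prod_l\varphi_\nu(z_l)\,d\Pi(\nu),$$
with omitted arguments set to zero. Taylor's formula gives
$$|\varphi_\nu(z)-1|\le\tfrac12\,q^T\Sigma_\nu q\,|z|^2e^{|\operatorname{Im}z|}.\tag{3}$$
Since $K(z,-\bar z)=\int|\varphi_\nu(z)|^2d\Pi$, it follows from (1) that
$$e^{-CD}\le K(z,-\bar z)\le e^{4D}\ \ (|z|\le2D),\qquad cD^{-a}\le K(t,-t)\le1\ \ (t\in[-D,D]).\tag{4}$$
All our estimates are uniform in $q$.

## 3. Estimation from two samples

We begin with the idea. Two samples from the same subject give access to $|\varphi(z)|^2K(z,-\bar z)$. By (4), this function vanishes only where $\varphi$ does, so it reveals the complex zeros of $\varphi$ in a disc of radius about $D$. These zeros determine $\log\varphi$ up to a quadratic polynomial and an error $O(|z|^3/D^2)$. The error stays bounded up to frequency $D^{2/3}$.

Locating individual zeros is unstable, so we compute their Blaschke product by solving one linear equation. Let $H^2$ be the Hardy space of the disc $|z|<R$, with orthonormal basis $(z/R)^k$, $k\ge0$. Let $T_f$ denote multiplication by $f$, and write $e_l(z)=\exp(izq^Tx_l)$.

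---

**Algorithm 1** Common distribution estimation

Set $N=\lfloor D^{2/3}\rfloor$. Expectations are taken under $\hat P$.

**For** each $q$ in a geodesic $1/(2N)$-net of the unit sphere:

1. Set $Q(z)=|\mathbb E\,e_1(z)\overline{e_2(z)}|$. Choose $R\in[D,2D]$ maximizing $\min_{|z|=R}Q(z)$, and $t_*\in[D^{3/4},2D^{3/4}]$ maximizing $Q$.
2. Compute
$$M=\tfrac12\mathbb E\big[T_{e_1}T_{e_2}^*+T_{e_2}T_{e_1}^*\big],\qquad \hat\beta\propto M(M+m^{-1/8}I)^{-1}1,\qquad\hat\beta(0)=1.\tag{5}$$
3. Set $\kappa_1^\circ(q)=i\,\mathbb E\,q^Tx_1$. For $2\le k\le N$, let $\kappa^\circ_k(q)$ be the coefficient of $z^k$ in
$$\log\hat\beta(z)+\frac{z^2}{2t_*^2}\log\frac{Q(t_*)}{|\hat\beta(t_*)|^2}.$$

**End for**

Fit a homogeneous polynomial $\hat\kappa_k$ of degree $k$ to $\kappa_k^\circ$, minimizing the maximal error on the net. Return the measure given by Lemma 1, or $\delta_0$ if a step is undefined.

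---

### 3.1. Group consistency

**Theorem 1** (Two samples suffice). *Algorithm 1 satisfies $\sup_{\mathcal C}\mathbb E\,W_1(\hat\mu,\mu)\le C(\log m)^{-2/3}$.*

We need two lemmas. All lemmas are proved in the Supplementary Material. Let $\kappa_k$ be the homogeneous term of degree $k$ in $\log\mathbb Ee^{it^Tu}$.

**Lemma 1.** *From homogeneous polynomials $\hat\kappa_1,\dots,\hat\kappa_N$ of degrees $1,\dots,N$, one can construct a probability measure $\hat\mu$ on the unit ball with the following property. Every $\mu$ on the unit ball with*
$$\sum_{k=1}^N(4N)^k\sup_{\|q\|=1}|\hat\kappa_k(q)-\kappa_k(q)|\le C_0\tag{6}$$
*satisfies $W_1(\hat\mu,\mu)\le C(C_0,d)/N$.*

Call $R\in[D,2D]$ *good* if $|\varphi|\ge e^{-CD}$ on $|z|=R$. Good radii exist by the minimum modulus theorem (Levin, 1980, Ch. I, Thm. 11). We use it in this form: if $f$ is entire, $f(0)=1$ and $|f(z)|\le e^{2|z|}$, then every interval $[r,2r]$ contains an $R$ with $|f|\ge e^{-Cr}$ on $|z|=R$.

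For good $R$, let $B$ be the Blaschke product of the zeros of $\varphi$ in the disc, and write
$$\varphi=\beta e^{\ell},\qquad \beta=B/B(0),\qquad \ell(z)=\sum_{k\ge1}\ell_kz^k.$$

**Lemma 2.** *We have $|\ell_k|\le CD^{1-k}$ and $\ell(-\bar z)=\overline{\ell(z)}$. If (5) is computed under any law within $3m^{-1/4}$ of $P$ in $\|\cdot\|_D$, then $\hat\beta-\beta$ is negligible on $|z|\le D/2$. Moreover, the $k$th Taylor coefficient of $\log\hat\beta-\log\beta$ has modulus at most $C^ke^{-D}$.*

*Proof of Theorem 1.* By (2), $Q(z)$ is within $m^{-1/4}$ of $|\varphi(z)|^2K(z,-\bar z)$ on $|z|\le2D$. By (4) and the minimum modulus theorem, the selected radius is good and $|\varphi(t_*)|\ge e^{-CD}$. Lemma 2 and (4) then give
$$\tfrac12\log\frac{Q(t_*)}{|\hat\beta(t_*)|^2}=\operatorname{Re}\ell(t_*)+O(\log D)=\ell_2t_*^2+O(\log D),$$
because the odd coefficients of $\ell$ are imaginary and $t_*^4/D^3=O(1)$.

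Apart from terms $C^ke^{-D}$, the error of $\kappa^\circ_k$ is therefore zero for $k=1$, at most $CD^{-3/2}\log D$ for $k=2$, and at most $CD^{1-k}$ for $k\ge3$. The polynomial fit at most doubles these errors on the net. Bernstein's inequality on great circles extends the bounds to the sphere with another factor of two. Finally,
$$\sum_{k\le N}(CN)^ke^{-D}\le1\quad\text{whenever }N\log N=o(D).\tag{7}$$
Thus (6) holds and Lemma 1 applies. ∎

## 4. Common covariance estimation

The covariance depends only on the modulus of $\varphi$, which diversity controls much better than its phase. The phase causes no difficulty when the noise is symmetric.

**Theorem 2** (Covariance and symmetric noise). *For every $n\ge2$,*
$$\mathcal R_\Sigma\asymp\frac{(\log\log m)^3}{(\log m)^2},\qquad \mathcal R_W^{\rm sym}\asymp\frac{(\log\log m)^{3/2}}{\log m}.$$

### 4.1. Upper bounds

We use a minimum distance estimator. Take a countable $\|\cdot\|_D$-dense family of models in the class under consideration. Select the first model $(\tilde\mu,\tilde\Pi)$ whose law is within $2m^{-1/4}$ of $\hat P$, or a fixed model if there is none. On (2), we have $\|P-\tilde P\|_D\le3m^{-1/4}$.

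Apply the minimum modulus theorem to $\varphi\tilde\varphi$ to find a radius that is good for both models. Write
$$h=\ell-\tilde\ell=\sum_kh_kz^k=g+i\psi,$$
where $g$ is even, $\psi$ is odd, and both are real on the real axis. Apply Lemma 2 to each model, with (5) computed under $P$. It shows that $|h|\le CD$ and $\beta-\tilde\beta$ is negligible on $|z|\le D/2$. It also gives
$$|\kappa_k(q)-\tilde\kappa_k(q)|\le|h_k|+C^ke^{-D}.\tag{8}$$
The difference $\kappa_1-\tilde\kappa_1$ is negligible, since the noise has mean zero.

**Lemma 3.** *If $|z_l|\le D/4$ for all $l$, then*
$$\big|e^{h(z_1)+\dots+h(z_n)}K(z)-\tilde K(z)\big|\le e^{-D}.\tag{9}$$
*The same holds with the models exchanged and $h$ negated.*

**Lemma 4.** *Let $r=D/4$ and $j\ge1$. Let $f$ be holomorphic near the closed upper half-disc of radius $r$. Suppose that $|f|\le\lambda D^{Cj}$ there and $|f|\le\lambda$ on $[-r,r]$. Then $|f(z)|\le C'\lambda$ whenever $\operatorname{Im}z\ge0$ and $|z-t|\le(1-|t|/r)S/j$ for some $t\in(-r,r)$. The constant $C'$ does not depend on $j$.*

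*Proof of the upper bounds in Theorem 2.* Evaluating (9) at $(t,-t)$ and using (4) gives $|g(t)|\le C\log D$ on $[-r,r]$. Lemma 4 and reflection extend this bound to $|z|\le S$. Hence
$$|h_k|\le CS^{-k}\log D\qquad(k\text{ even}).\tag{10}$$
Since $\kappa_2(q)=-q^T\Sigma_\mu q/2$, the covariance bound follows from (8).

For symmetric noise, $K(t,t)=K(t,-t)$ in both models. Comparing (9) at these two points gives $|e^{2i\psi(t)}-1|\le D^Ce^{-D}$. As $\psi(0)=0$, continuity gives $|\psi|\le1$ on $[-r,r]$. Lemma 4 now yields (10) for every $k$. By (7) and (8), condition (6) holds with $\hat\kappa_k=\tilde\kappa_k$ and $N=\lfloor S/\sqrt{\log D}\rfloor$. Applying Lemma 1 to both $\mu$ and $\tilde\mu$ gives $W_1(\mu,\tilde\mu)\le C/N$. ∎

### 4.2. Lower bounds

We construct unbounded models on $\mathbb R$ with exactly the same $P$, and then truncate them.

Let $\rho$ be a signed measure of mass one and mean zero. Call two finite measures $\Pi,\tilde\Pi$ on zero-mean probability laws *matched* if
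$$\int\nu^{\otimes n}d\tilde\Pi=\rho^{\otimes n}*\int\nu^{\otimes n}d\Pi.$$
Matched measures have equal mass, and positive combinations of matched pairs are matched. After normalization, they give the same $P$ whenever $\mu=\rho*\tilde\mu$.

Write $[\nu]$ for the unit mass at the law $\nu$. The pair $([\nu],[\rho*\nu])$ is matched if $\rho*\nu\ge0$. The next lemma lets us also include laws for which this fails.

**Lemma 5.** *Let $0<\lambda_0\le\theta\le1$. There are finitely supported positive measures $\omega$ on $[0,1]$ and $\omega'$ on $[0,\lambda_0]$, with $\omega\{1\}\ge1$ and equal mass at most $C\lambda_0^{-n}$, such that*
$$\int\nu_\lambda^{\otimes n}d\omega(\lambda)=\int\nu_\lambda^{\otimes n}d\omega'(\lambda)$$
*for every family $\nu_\lambda$ affine in $\lambda$. If $n$ is odd and $\omega$ may also charge $-\theta$, the mass bound improves to $C\theta^{-1}\lambda_0^{-(n-1)}$.*

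**Lemma 6.** *Let $2\le L\le\sqrt m$, $y\ge1$ and $yL\ge\log m$. Consider two models on $\mathbb R$ with the same $P$. Suppose that each common law and each noise law $p$ satisfies*
$$\int e^{y|x|/2}\,dp(x)\le e^{CyL},\tag{11}$$
*and that both models satisfy*
$$\Pi(\operatorname{Var}\nu\le C\sigma^2)\ge c(\sigma/L)^a\qquad(0<\sigma\le L).\tag{12}$$
*Then*
$$\mathcal R_\Sigma\ge c\,\frac{|\operatorname{Var}\mu-\operatorname{Var}\tilde\mu|-1}{L^2},\qquad \mathcal R_W\ge c\,\frac{W_1(\mu,\tilde\mu)-1}{L}.$$
*If all noise laws are symmetric, the second bound holds for $\mathcal R_W^{\rm sym}$.*

*Proof of the lower bounds in Theorem 2.* Take $L=\lceil3\log m/\log\log m\rceil$, $y=\frac12\log L$ and $A=\frac a{4n}\log L$. Let $\rho$ be the probability law on $\mathbb Z$ with characteristic function $e^{A(\cos t-1)}$. Its convolution inverse is $\rho^{-1}(x)=e^{2A}(-1)^x\rho(x)$.

Put $\nu_\lambda=(1-\lambda)\rho*\rho+\lambda\delta_0$. For $0\le\lambda\le\lambda_0=e^{-2A}/2$ we have $0\le\rho^{-1}*\nu_\lambda\le2\rho$. By Lemma 5, the pair
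$$\Big(\int[\rho^{-1}*\nu_\lambda]\,d\omega',\ \int[\nu_\lambda]\,d\omega\Big)$$
is matched and has mass at most $CL^{a/2}$. Multiply it by $L^{-a/2}$, add $([\delta_0],[\rho])$, and normalize.

Now $\Pi$ gives mass at least $c$ to $\delta_0$. The measure $\tilde\Pi$ gives mass at least $cL^{-a/2}$ to $\delta_0$, and mass at least $c$ to $\rho$, whose variance is $A\le L$. This proves (12). Condition (11) follows from $\int e^{sx}d\rho=e^{A(\cosh s-1)}$.

Take $\mu=\rho$ and $\tilde\mu=\delta_0$. Their variances differ by $A$, their distance is at least $c\sqrt A$, and all laws are symmetric. Lemma 6 gives both bounds. ∎

## 5. Common distribution estimation

For asymmetric noise, the main error is a cubic term in the phase. Informally, such a term disperses a narrow noise law into an oscillating wave, which has to be hidden among the other subjects. Suppose the wave has width $U/S$, and consider the subjects with noise level $1/S$. Each pair of samples magnifies their effect by $U^3$, and an unpaired sample magnifies it by $U$. These subjects form a fraction $S^{-a}$ of the group, so they can be hidden only if $U^\alpha\lesssim S^a$.

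**Theorem 3** (Phase transition). *For every $n\ge2$, with $\alpha=\lfloor3n/2\rfloor$,*
$$\mathcal R_W\asymp\begin{cases}(\log m)^{-2/3},&\alpha\le3a,\\[2pt] (\log\log m/\log m)^{1-a/\alpha},&\alpha>3a.\end{cases}$$

In the first regime, Algorithm 1 is therefore rate optimal although it discards all but two samples per subject.

We need one lemma for each direction of the proof. The first concerns the function $h$ of Section 4.1.

**Lemma 7.** *Let $\alpha>3a$ and $U=S^{a/\alpha}$. Then $|h_3|\le CU^3/S^3$, and $|h_k|\le CU^4(2/S)^k$ for odd $k\ge5$.*

For the second, let $A\le L$ be large integers, $\tau=A^{1/3}$ and $y=1+\log(L/A)$. Using Bessel functions, define a signed measure on $\mathbb Z$ by
$$\rho(x)=J_{x+A}(A),\qquad\text{so that}\qquad\sum_x\rho(x)e^{itx}=e^{iA(\sin t-t)}.\tag{13}$$
It has mass one and vanishing first and second moments. Its reflection is its convolution inverse.

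Fix a smooth even function $\chi_0$ that is positive on $(-1,1)$ and zero elsewhere. For $\sigma\ge1$, let $p_\sigma$ be the law on $\mathbb Z$ proportional to $\chi_0(x/\sigma)$. In particular, $p_1=\delta_0$.

**Lemma 8.** *There are symmetric probability laws $f$ and $F_\sigma$, for $1\le\sigma\le\tau$, such that $\operatorname{Var}f\le C\tau^2$, $\rho*f\ge0$, and*
$$F_\sigma\ge c(\sigma/\tau)\,p_\sigma,\qquad \rho*F_\sigma\ge c(\sigma/\tau)^{3/2}\,|\rho*p_\sigma|.$$
*The measures $|\rho|$, $f$ and $F_\sigma$ satisfy (11).*

*Proof of Theorem 3.* Theorem 1 gives the upper bound for $\alpha\le3a$. For $\alpha>3a$, use the minimum distance estimator and set $N=\lfloor S/U\rfloor$. By (10) and Lemma 7,
$$\sum_{k\ge2}(4N)^k|h_k|\le C\big(U^{-2}\log D+1+U^{-1}\big)\le C.$$
Thus (7), (8) and Lemma 1 give $W_1(\mu,\tilde\mu)\le CU/S$, as required.

For the lower bound, put $a'=\min(a,\alpha/3)$ and $A=\lfloor L^{3a'/\alpha}\rfloor$. If $\alpha\le3a$, take $L=\lceil\log m\rceil$. Otherwise $y\ge c\log L$, and we take $L=\lceil C\log m/\log\log m\rceil$. In both cases $yL\ge\log m$.

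For each $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le\tau$, let $\nu_\lambda=(1-\lambda)F_\sigma+\lambda p_\sigma$. By Lemma 8, $\nu_\lambda\ge0$ for $\lambda\in[-\theta,1]$ and $\rho*\nu_\lambda\ge0$ for $\lambda\in[0,\lambda_0]$, where
$$\theta=c\,\sigma/\tau,\qquad\lambda_0=c(\sigma/\tau)^{3/2}.$$
Lemma 5, in its improved form when $n$ is odd, yields a matched pair
$$\Big(\int[\nu_\lambda]\,d\omega,\ \int[\rho*\nu_\lambda]\,d\omega'\Big)$$
of mass at most $C(\tau/\sigma)^\alpha$. Its first member gives mass at least one to $p_\sigma$.

Reflect all laws in this pair and exchange its two members. Since reflection inverts $\rho$, the result is again matched, and now the second member contains $p_\sigma$. Add up all these pairs with weights $(\sigma/L)^{a'}$. The total mass is at most
$$C\tau^\alpha L^{-a'}\sum_\sigma\sigma^{a'-\alpha}\le C.$$
Finally, add $([f],[\rho*f])$ and normalize.

The laws $p_\sigma$ give (12) at scales below $\tau$, and $f$ and $\rho*f$ give it at larger scales. Condition (11) holds because it is preserved, up to its constant, by convolution.

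Take $\tilde\mu=f$ and $\mu=\rho*f$. At $t=c/\tau$, with $c$ small, the characteristic function of $f$ is at least $1/2$, while (13) differs from one by at least a positive constant. Since $e^{itx}$ is $t$-Lipschitz, $W_1(\mu,\tilde\mu)\ge c\tau$. Lemma 6 gives $\mathcal R_W\ge cL^{a'/\alpha-1}$, which is the stated rate. ∎

## 6. Unbounded noise

We finally ask how heavy the noise may be. Call a model *diverse* if the probability in (1) is positive for every $q$ and $\epsilon$. Say that it has *order $p$* if, for some constant $C_1$, almost every noise law satisfies $\int e^{s\|v\|}d\nu\le C_1e^{C_1s^p}$ for all $s\ge0$. Gaussian tails correspond to $p=2$.

**Theorem 4** (Two samples or none suffice). *Among diverse models of order $p<2$, two samples per subject identify $\mu$. For every finite $n$, there are two diverse models of order $2$ with the same $P$ and different common covariances.*

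The first statement is an application of Gassiat et al. (2022, Thm. 1 of the arXiv version). That theorem concerns random vectors in $\mathbb R^2$ with Laplace transform at most $Ce^{C\|s\|^p}$, $p<2$, whose characteristic function $K$ has no identically zero section $K(z,\cdot)$ or $K(\cdot,z)$. If we add an independent vector with independent coordinates, the law of the sum determines the laws of both summands up to translation.

*Proof.* By the Cauchy–Schwarz inequality, $|\varphi_\nu(z)-1|\le C(z)(q^T\Sigma_\nu q)^{1/2}$. Diversity therefore gives $K(z,-\bar z)>0$ for every $z$, and the cited theorem applies in each direction $q$. The zero noise mean fixes the translation, and the Cramér–Wold theorem identifies $\mu$.

For the second statement, work on one coordinate axis. Take $\mu=\rho=\mathcal N(0,1)$ and $\tilde\mu=\delta_0$. Polynomials are dense in $L^2(e^{-x^2/8}dx)$. So the uniform density on any $[-\epsilon,\epsilon]$ can be approximated in $L^1(e^{x^2/8}dx)$ by functions $Z(x)^2e^{-x^2/4}$, with $Z$ an even polynomial. Hence there are probability densities $f_j$ of this form with $\operatorname{Var}f_j\to0$ and $\int e^{x^2/8}f_j\le C$.

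Each $f_j$ is a linear combination of derivatives of the $\mathcal N(0,2)$ density. Thus $f_j=\rho*\zeta_j$, where $\zeta_j$ is an even polynomial times $e^{-x^2/2}$. Set $\nu_\lambda=(1-\lambda)\mathcal N(0,2)+\lambda\zeta_j$. Then $0\le\nu_\lambda\le2\mathcal N(0,2)$ on some interval $[0,\lambda_0]$, and $\rho*\nu_\lambda=(1-\lambda)\mathcal N(0,3)+\lambda f_j\ge0$ on $[0,1]$.

Lemma 5 gives a matched pair $(\int[\nu_\lambda]d\omega',\int[\rho*\nu_\lambda]d\omega)$ whose second member charges $f_j$. Scale it to mass $2^{-j-1}$, sum over $j\ge1$, and add $\frac12([\delta_0],[\rho])$. Both resulting models are diverse. All their noise laws satisfy $\int e^{x^2/8}d\nu\le C$, so they have order $2$. ∎

## 7. Conclusion

We determined how accurately a common covariance and a common distribution can be recovered from bounded data with a fixed number of samples per subject. Two samples suffice for consistency. Further samples improve the rate only through the phase of the characteristic function, and only once $\lfloor3n/2\rfloor>3a$. All rates are logarithmic, so polynomial accuracy in this model requires the recordings to grow along with the group.

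## Supplementary Material

### Proof of Lemma 1

Let $\hat\varphi$ be the Taylor polynomial of degree $N$ of $\exp\sum_k\hat\kappa_k$. Fix a smooth $\chi$ supported in $\|t\|\le1/6$ with $\chi(0)=1$. Let $\hat p$ be the inverse Fourier transform of $\hat\varphi(t)\chi(t/N)$.

Let $\|\cdot\|_*$ be the seminorm dual to the 1-Lipschitz functions vanishing outside the ball of radius two. By Lipschitz extension, it induces $W_1$ on probability measures on the unit ball. Define $\hat\mu$ as a closest such measure to $\hat p$. It suffices to prove $\|\hat p-\mu\|_*\le C/N$.

By polarization, a homogeneous polynomial of degree $k$ bounded by one on the real sphere is bounded by $(\sqrt2e)^k\le4^k$ on the complex unit ball. Hence $H=\sum_{k\le N}(\hat\kappa_k-\kappa_k)$ satisfies $|H|\le C_0$ on the complex ball of radius $N$.

Let $\varphi_\mu$ be the characteristic function of $\mu$ on $\mathbb C^d$. Then $\hat\varphi$ is also the Taylor polynomial of $\varphi_\mu e^H$, which is bounded by $e^{N+C_0}$ on that ball. Cauchy's estimates give $|\hat\varphi-\varphi_\mu e^H|\le C2^{-N}$ for $\|t\|\le N/6$.

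Therefore $\hat p=\mu*\zeta+O(N^d2^{-N})$ uniformly, where $\zeta$ has Fourier transform $e^{H(t)}\chi(t/N)$. Derivatives of order $j$ of this transform are $O(N^{-j})$, so $|\zeta(x)|\le CN^d(1+N\|x\|)^{-d-2}$. Since $\int\zeta=1$,
$$\|\mu*\zeta-\mu\|_*\le\int\|x\|\,|\zeta(x)|\,dx\le C/N.\qquad∎$$

### Proof of Lemma 2

The function $\phi=\varphi/B$ has no zeros in the disc, and $|\phi|=|\varphi|$ on its boundary. So $e^{-CD}\le|\phi|\le e^{2D}$ throughout. It follows that $|B(0)|\ge e^{-2D}$ and $|\operatorname{Re}\ell|\le CD$, and hence $|\ell_k|\le CD^{1-k}$. The symmetry of $\ell$ follows from $\varphi(-\bar z)=\overline{\varphi(z)}$ and the resulting symmetry of the zeros.

Under $P$, conditional independence of the two samples gives
$$M=T_BWT_B^*,\qquad W=\int T_{\phi\varphi_\nu}T_{\phi\varphi_\nu}^*\,d\Pi.$$
If $q^T\Sigma_\nu q\le e^{-2R}$, then $|\varphi_\nu|\ge1/2$ on the disc by (3). In that case $T_{\phi\varphi_\nu}$ has an inverse of norm at most $e^{CD}$. These subjects have probability at least $be^{-aR}$, so $W\succeq e^{-CD}I$.

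Since $T_B$ is an isometry,
$$\|M(M+m^{-1/8}I)^{-1}-T_BT_B^*\|\le e^{CD}m^{-1/8}.$$
Expand $e_1,e_2$ in powers and use $\|T_z\|=R\le2D$. This shows that changing the law by $3m^{-1/4}$ in $\|\cdot\|_D$ changes $M$ by at most $3m^{-1/4}$. By the resolvent identity, $M(M+m^{-1/8}I)^{-1}$ then changes by at most $6m^{-1/8}$.

Now $T_BT_B^*1=\overline{B(0)}B$, whose value at zero is at least $e^{-4D}$. Hence $\hat\beta-\beta$ is negligible in $H^2$, and so uniformly on $|z|\le D/2$.

Finally, $\beta=\varphi e^{-\ell}$ is within $1/4$ of one on a disc of constant radius. Cauchy's estimates on that disc give the last assertion. ∎

### Proof of Lemma 3

Let $G$ be the difference inside the modulus in (9). On the polydisc of radius $D/2$ we have $|G|\le e^{CD}$. The characteristic functions $K\prod_l\varphi(z_l)$ and $\tilde K\prod_l\tilde\varphi(z_l)$ differ there by at most $3m^{-1/4}$. Also $\varphi-e^h\tilde\varphi=e^\ell(\beta-\tilde\beta)$ is negligible. Hence $G\prod_l\tilde\varphi(z_l)$ is negligible.

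By Jensen's formula, $\log|\tilde\varphi|$ has nonnegative mean on $|z|=D/2$. The mean of $\log|G|$ on the product of these circles is therefore at most $CD-c\log m$.

The function $\log|G|-CD$ is nonpositive and subharmonic in each variable. At points with all $|z_l|\le D/4$, the product Poisson kernel is at least $3^{-n}$. Thus $\log|G|\le CD-3^{-n}c\log m$ there, so $G$ is negligible. The argument is symmetric in the two models. ∎

### Proof of Lemma 4

Consider the upper half-disc with center $t$ and radius $r-|t|$. The harmonic measure of its arc, seen from $z$, is at most $C|z-t|/(r-|t|)\le C/(j\log D)$. The subharmonic function $\log(|f|/\lambda)$ is nonpositive on the diameter and at most $Cj\log D$ on the arc. Its value at $z$ is therefore bounded above by a constant. ∎

### Proof of Lemma 5

Let $\omega_0$ be a positive measure with moments $s_0,\dots,s_n$. Inverting a fixed Vandermonde matrix gives a signed measure $\zeta$ on the points $\lambda_0j/n$, $0\le j\le n$, with the same moments. Its total variation is at most $C\max_j\lambda_0^{-j}|s_j|$.

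Set $\omega=\omega_0+\zeta^-$ and $\omega'=\zeta^+$. These have equal moments up to order $n$, which suffices because $\nu_\lambda^{\otimes n}$ is a polynomial of degree at most $n$ in $\lambda$.

The choice $\omega_0=\delta_1$ gives the first bound. For odd $n$, choose $\omega_0=\delta_1+\theta^{-n}\delta_{-\theta}$. Then $s_n=0$, and for $j<n$,
$$\lambda_0^{-j}|s_j|\le2\theta^{-n}(\theta/\lambda_0)^j\le2\theta^{-1}\lambda_0^{-(n-1)}.\qquad∎$$

### Proof of Lemma 6

By (11), for $C_1$ large, every law satisfies $\int_{|x|>C_1L}x^2dp\le m^{-2}$. Restrict each law to $[-C_1L,C_1L]$. For a noise law, restore mean zero by adding an atom at one endpoint. Then normalize.

Each law changes by $O(m^{-2})$ in total variation, and symmetry is preserved. The added atom contributes no more second moment than was removed, so noise variances at most double. The common laws change by $o(1)$ in variance and in $W_1$. The two laws of the full data set are now $O(1/m)$ apart in total variation.

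Divide all variables by $C_2L$, with $C_2\ge C_1$. For $\epsilon\ge C_1/C_2$, every noise variance is at most $\epsilon^2$. For smaller $\epsilon$, (12) shows that this event has probability at least $c(C_2\epsilon)^a$, with $c$ independent of $C_2$. So (1) holds when $C_2$ is large. It continues to hold after embedding $\mathbb R$ as an axis of $\mathbb R^d$.

Both models now lie in $\mathcal C$, and Le Cam's two-point inequality gives the result. ∎

### Proof of Lemma 7

We use van der Corput's lemma (Stein, 1993, Ch. VIII, §1.2). If a smooth real function $\phi$ satisfies $|\phi^{(k)}|\ge\lambda$ on an interval $I$, where $k\in\{2,3\}$, then
$$\Big|\int_Ie^{i\phi}\chi\Big|\le C\lambda^{-1/k}\Big(\sup_I|\chi|+\int_I|\chi'|\Big).$$

**Step 1: selecting an interval.** With $r=D/4$, define
$$w(z)=\frac{(1-z^2/r^2)^2}{(1-iz/S)^2},\qquad f_j=\psi''\,\frac{(g/16)^j}{j!},\qquad\lambda=\max_{j\ge0}\max_{[-r,r]}|wf_j|,$$
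and put $A=\max(1,\lambda S^2)$. On the upper half-disc, $|wf_j|\le(CD)^{j+1}$. So Lemma 4 applies to $wf_j$ with parameters $A/S^2$ and $j+1$. Taking $t=0$ and $j=0,1$, and reflecting, gives
$$|\psi''|+|\psi''g|\le CA/S^2\qquad(|z|\le S/2).\tag{14}$$
If $A=1$, Cauchy's estimates finish the proof.

Otherwise, let the maximum $\lambda$ be attained at $(j,t_0)$. Put $\eta=1-|t_0|/r>0$ and $\xi=1+|t_0|/S$. On the disc $|z-t_0|\le\eta S/(2j+2)$ we have $|w|\asymp\eta^2/\xi^2$. Lemma 4 and reflection of $f_j$ give $|wf_j|\le C\lambda$ on this disc. By Cauchy's estimate, $|wf_j|\ge\lambda/2$ on an interval $I$ around $t_0$ of length $c\eta S/(j+1)$.

Comparing $f_j$ with $f_{j+1}$, and with $f_{j-1}$ if $j\ge1$, shows that on $I$
$$8j\le|g|\le32(j+1),\qquad |\psi''|\ge|f_j|e^{-|g|/16}\ge ce^{-2j}\lambda\xi^2/\eta^2.$$
A linear term in the phase does not affect van der Corput's bound. Averaging over such terms gives, for every noise law $\nu$,
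$$\Big|\int_Ie^{-i\psi}\varphi_\nu\Big|\le V:=\frac{Ce^j\eta S}{\xi\sqrt A}.$$
Since $e^g+e^{-g}\ge e^{8j}$ on $I$, we may exchange the models so that $Y:=\int_Ie^g\ge\frac12e^{8j}|I|$. Then
$$V/Y\le C/(\xi\sqrt A).\tag{15}$$

**Step 2: pairing the samples.** Let $n_0=2\lfloor n/2\rfloor$. Evaluate (9) at $(t_1,-t_2,\dots,t_{n_0-1},-t_{n_0})$, multiply by $e^{-i\psi(t_1)+i\psi(t_2)-\cdots}$, and integrate over $I^{n_0}$. We obtain
$$\int\Big|\int_Ie^g\varphi_\nu\Big|^{n_0}d\Pi\le\int\Big|\int_Ie^{-i\psi}\varphi_\nu\Big|^{n_0}d\tilde\Pi+|I|^{n_0}e^{-D}.\tag{16}$$

Call $\nu$ *quiet* if $q^T\Sigma_\nu q\le(\xi S)^{-2}$. Quiet laws have probability at least $b(\xi S)^{-a}$. They satisfy $\operatorname{Re}\varphi_\nu\ge1/2$ on $[-\xi S,\xi S]$, which contains $I$. Divide (16) by $Y^{n_0}$, use (15), and absorb the exponentially small term. This gives
$$(\xi S)^{-a}\le C(\xi\sqrt A)^{-n_0}.$$
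As $a<n/2\le n_0$ and $\xi\ge1$, we conclude that $A\le CU^{2\alpha/n_0}$. The exponent equals $3$ for even $n$ and is at most $4$ for odd $n$. By (14), only the bound on $h_3$ for odd $n$ remains.

**Step 3: the unpaired sample.** Let $\Theta=S|h_3|^{1/3}$, which we may assume positive. By (14), $\Theta^3\le CA$. Put $s=cS(\Theta^3/A)^{1/2}$, with $c$ small enough that $s\le S/8$.

The function $\psi''$ is odd, and $\psi''g$ vanishes to order at least three at zero. So (14) gives, for $|z|\le2s$,
$$|\psi'''(z)-\psi'''(0)|\le CA|z|^2/S^5,\qquad|\psi''(z)g(z)|\le CA|z|^3/S^5.$$
Recall that $|\psi'''(0)|=6|h_3|$. For small $c$, the first inequality yields $|\psi'''|\ge3|h_3|$ and $|\psi''(z)|\ge3|h_3||z|$ on this disc. The second then yields $|g|\le1$. In particular, $|g'|\le1/s$ on $[-s,s]$.

Repeat Step 2 with $z_n=t$, multiplying also by $e^{-h(t)}s^{-1}(1-|t|/s)$ and integrating over $[-s,s]$. The integrand on the left of (16) acquires the factor
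$$\int_{-s}^s s^{-1}(1-|t|/s)\,\varphi_\nu(t)\,dt.$$
This factor is nonnegative for every $\nu$, by positivity of the Fejér kernel, and at least $1/2$ for quiet $\nu$. The integrand on the right acquires the same integral with $e^{-h}$ inserted. By van der Corput's lemma with $k=3$, its modulus is at most
$$C|h_3|^{-1/3}/s\le CA^{1/2}\Theta^{-5/2}.$$
The error term grows by at most a constant factor. As before, we obtain
$$S^{-a}\le CA^{-(n-2)/2}\Theta^{-5/2}\le C\Theta^{-(3n-1)/2}=C\Theta^{-\alpha}.$$
Hence $\Theta\le CU$. ∎

### Proof of Lemma 8

Shifting the Fourier inversion contour for (13) by $\pm iy$ gives
$$|\rho(x)|\le e^{A(\sinh y+y)-y|x|}\le e^{3L-y|x|}.\tag{17}$$
In particular, $|\rho|$ satisfies (11).

**Construction of $f$.** Let $\sigma\ge\tau$, $|t|\le\pi$ and $0\le j\le4$. Summation by parts bounds the $j$th derivative of the characteristic function of $p_\sigma$ by $C\sigma^j(1+\sigma|t|)^{-20}$. The $j$th derivative of $e^{iA(\sin t-t)}-1$ is bounded by $CA\sigma^{j-3}(1+\sigma|t|)^{12}$. Fourier inversion, with zero or four integrations by parts, gives
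$$|\rho*p_\sigma-p_\sigma|(x)\le CA(\sigma+|x|)^{-4}.\tag{18}$$

Put $\sigma_j=2^jC_1\tau$, stopping at the first $\sigma_j\ge L$, and let $f_0=\sum_{j\ge0}8^{-j}p_{\sigma_j}$. This measure is supported in $[-2L,2L]$. Keeping only the first term with $\sigma_j\ge2|x|$ shows that $f_0(x)\ge c\sigma_0^3(\sigma_0+|x|)^{-4}$ for $|x|\le L/2$.

Let $G$ be the law with characteristic function $e^{A(\cos t-1)}$. Let $\zeta$ be the law on $\mathbb Z$ proportional to $e^{-y(|x|-6L)_+}$. By (13), $\rho*G$ is a centered Poisson law of variance $A\le L$. It gives mass at least $c$ to each of $[0,L]$ and $[-L,0]$, so $\rho*G*\zeta\ge c\zeta$. Define
$$f\ \propto\ f_0+(\sigma_0/L)^3\,G*\zeta.$$
The mass before normalization lies between $1$ and $3$.

For $|x|\le6L$,
$$f_0(x)+(\sigma_0/L)^3\,\rho*G*\zeta(x)\ge cC_1^3A(\sigma_0+|x|)^{-4}.$$
By (18), this is at least $2|\rho*f_0-f_0|(x)$ once $C_1$ is a large constant. For $|x|>6L$, (17) gives $|\rho*f_0(x)|\le2e^{-L}e^{-y(|x|-6L)}$. For large $L$, this is smaller than $(\sigma_0/L)^3\rho*G*\zeta(x)$.

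Hence $\rho*f\ge0$, and both $f$ and $\rho*f$ are at least $c/\tau$ on $[-\tau,\tau]$. The variance of $f$ is at most $\sum_j8^{-j}\sigma_j^2+C\sigma_0^3/L\le C\tau^2$. Each of $f_0$, $G$ and $\zeta$ satisfies (11), and so does $f$.

**Construction of $F_\sigma$.** For integers $l\ge0$ we have $|J_l(A)|\le A^{-1/3}$ (Landau, 2000). We also have $|A^2-l^2+\frac14|^{1/4}|J_l(A)|\le1$ for $l\ge1$, and $|J_0(A)|\le A^{-1/2}$ (Krasikov, 2011, Thm. 5 and Eq. 13). Since $|J_{-l}|=|J_l|$, these bounds give $|\rho|\le CE$, where
$$E(x)=A^{-1/4}\big(\tau+\min\{|x|,\,\big||x|-2A\big|\}\big)^{-1/4}.$$
The function $E$ changes by a bounded factor over distances $O(\tau)$. So $|\rho*p_\sigma|\le CE$ for $\sigma\le\tau$.

The Bessel recurrence reads $\Delta\rho(z)=(2z/A)\rho(z)$, where $\Delta$ is the centered second difference. For $|x|\ge4\tau$, summation by parts gives
$$|\rho*p_\sigma(x)|=\Big|\sum_z\rho(z)\,\Delta_z\Big[\frac A{2z}\,p_\sigma(x-z)\Big]\Big|\le\frac{CA}{\sigma^2|x|}E(x).$$

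Put $X=A/\sigma^2\ge\tau$, and define the even function
$$Y(x)=\max\big\{|\rho*p_\sigma(z)|:\ \big||z|-|x|\big|\le\tau\big\}.$$
The two bounds above give $Y(x)\le CE(x)X/(X+|x|)$. Summing separately over $A\le|x|\le3A$ and its complement,
$$1\le\|Y\|_1\le C\big(XA^{-1/2}+A^{-1/4}X^{3/4}\big)\le C(\tau/\sigma)^{3/2}.$$

Define $F_\sigma=\frac12f+\frac12\,Y*f/\|Y\|_1$. It satisfies (11) by (17). Since $p_\sigma\le C/\sigma$ and $f\ge c/\tau$ on the support of $p_\sigma$, we have $F_\sigma\ge c(\sigma/\tau)p_\sigma$. Finally,
$$\rho*F_\sigma(x)\ge\frac1{2\|Y\|_1}\sum_{|z|\le\tau}Y(x-z)\,(\rho*f)(z)\ge c(\sigma/\tau)^{3/2}\,|\rho*p_\sigma(x)|.\qquad∎$$
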